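# On Lipschitzian selections of the feasible set mappings of the dual pair in optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the feasible solutions of a dual pair of infinite linear programs can be chosen as Lipschitz functions of the perturbation, with the constant given by the exact Lipschitzian bound. For the primal problem this is possible up to an arbitrarily small error. For the dual problem, whose solutions are measured in total variation, the worst loss is a factor $\lambda(Q)$ determined by the constraint cone $Q$ in its Banach space. For a pointed cone in a reflexive space, $\lambda(Q)$ is finite exactly when $Q$ has a bounded base. Otherwise no dual feasible set mapping has a Lipschitz selection on a nonempty open set, nor a uniformly continuous one if the space is superreflexive. We determine $\lambda(Q)$ up to absolute constants for the orthant of $\ell_p^n$, $1<p<\infty$; in the Euclidean case its order is $n^{1/4}$. Up to a logarithmic factor, no self-dual cone of the Euclidean space $\mathbb R^n$ is worse.

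*MSC:* 90C34; 90C31; 49J53; 54C65; 46B20

*Keywords:* Semi-infinite and infinite-dimensional programming; Dual pair; Lipschitz-like property; Lipschitz selection; Self-dual cone

## 1. Introduction

Consider the linear optimization problem

$$P:\quad \text{Sup}\ \langle \bar c,x\rangle\quad \text{s.t.}\quad \langle a_t,x\rangle\le \bar b_t,\ t\in T,\qquad x\in Q.$$

Here $X$ is a real Banach space, $Q\ne\{0\}$ is a closed convex cone in $X$, and $T$ is a nonempty set. The family $(a_t)_{t\in T}$ is bounded in $X^*$, $\bar c\in X^*$, and $\bar b\in\ell_\infty(T)$. With $Ax:=(\langle a_t,x\rangle)_{t\in T}$, the dual problem reads

$$D:\quad \text{Inf}\ \langle\mu,\bar b\rangle\quad\text{s.t.}\quad A^*\mu\in\bar c-Q^\circ,\qquad \mu\in\ell_\infty(T)^*,\ \mu\ge0,$$

where $Q^\circ$ is the negative polar cone. Perturbing $\bar b$ and $\bar c$ gives the feasible set mappings

$$\mathcal F_P(b):=\{x\in Q: Ax\le\bar b+b\},\qquad \mathcal F_D(c):=\{\mu\ge0: A^*\mu\in\bar c+c-Q^\circ\}.$$

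López, Ridolfi and Vera de Serio [1], building on [2,3], computed the exact Lipschitzian bound of $\mathcal F_P$. They enclosed that of $\mathcal F_D$ between two numbers $r\Delta$ and $R\Delta$, under a condition (A) which says that $Q$ has a bounded base. Formulas for general convex multifunctions are given in [3,4].

Such bounds say that a feasible solution can be repaired cheaply after each perturbation. They do not say that the repairs for nearby perturbations can be chosen close to one another. We therefore ask: *is there a single-valued Lipschitz rule for choosing feasible solutions, and how does its best constant compare with the exact Lipschitzian bound?*

For $\mathcal F_P$ the two constants agree (Proposition 2). For $\mathcal F_D$ their largest ratio is an invariant $\lambda(Q)\in[1,\infty]$ (Theorem 3). Our main results concern this invariant.

- If $X^*$ is Asplund, for instance if $X$ is reflexive, and $Q$ is pointed, then $\lambda(Q)<\infty$ if and only if (A) holds. When (A) fails, no choice of the data yields a Lipschitz selection on a nonempty open set. If $X$ is superreflexive, uniformly continuous selections are excluded too (Theorem 7).
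- For the orthant of $\ell_p^n$, $1<p<\infty$, we have $\frac13n^{\theta}\le\lambda(Q)\le12n^{\theta}$. Here $\theta=(p-1)/(3p-2)$ for $p\le2$, and $\theta=(p-1)/p^2$ for $p\ge2$ (Theorem 10).
- Every self-dual cone of the Euclidean space $\mathbb R^n$ satisfies $\lambda(Q)\le Cn^{1/4}\log^{3/4}(n+1)$, with $C$ absolute (Theorem 12). The exponent $1/4$ is optimal. Among all pointed cones the worst order is $n^{1/2}$ (Example 2).

The closest earlier results belong to the Bartle–Graves theory. Dontchev [5] obtained continuous and calm local selections for the inverses of metrically regular mappings with closed convex inverse images. De Jeu and Messerschmidt [6] found continuous right inverses of surjections defined on cones. Messerschmidt [7] obtained selections that are pointwise Lipschitz on a dense set.

When $Q=X$, the dual constraint is an equation. Lipschitz right inverses can then be linearized under suitable hypotheses [8,9], and uniformly continuous sections of quotient maps were studied by Kalton [10]. We claim no novelty for this case. Linearization is not available for inequalities: the selections provided by (A) have the form $c\mapsto\hat\mu+\|c\|\eta$, and there need be no affine one. We know of no earlier study of the dependence on $Q$.

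Some of our methods are borrowed. Lemma 5 combines the approximate midpoint method (see [11]) with a renorming device in the spirit of [12]. The lower estimate in Theorem 10 resembles the fingerprinting arguments of differential privacy [13]. Theorem 12 uses the mean width estimates of Bizeul and Klartag [14] and E. Milman [15].

Section 2 fixes the notation and Section 3 treats the primal problem. Section 4 deals with the existence of selections for the dual problem, and Section 5 with the size of $\lambda(Q)$.

## 2. Notation and basic definitions

We write $\mathbb B_Z$ and $\mathbb S_Z$ for the closed unit ball and the unit sphere of a Banach space $Z$. Weak and weak\* closures are denoted by $\operatorname{cl}^w$ and $\operatorname{cl}^*$. We identify $\ell_\infty(T)^*$ with the space $ba(T)$ of bounded finitely additive measures, normed by total variation. Note that $\|A\|=\sup_t\|a_t\|$. A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set.

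For $c,d\in X^*$, we write $c\preceq d$ if $\langle c,q\rangle\le\langle d,q\rangle$ for all $q\in Q$. Thus the dual constraint is $A^*\mu\succeq\bar c+c$. By the *data* of $D$ we mean $T$, $(a_t)$ and $\bar c$.

Let $\mathcal M:Z\rightrightarrows Y$ and $\hat y\in\mathcal M(0)$. The exact Lipschitzian bound $\operatorname{lip}\mathcal M(0,\hat y)$ is the infimum of the numbers $\ell\geq 0$ for which there are neighborhoods $U$ of $0$ and $V$ of $\hat y$ with

$$\mathcal M(z)\cap V\subset\mathcal M(u)+\ell\|z-u\|\mathbb B_Y\qquad(z,u\in U).$$

The mapping is *Lipschitz-like* around $(0,\hat y)$ if this bound is finite.

**Definition 1.** The *selection bound* $\operatorname{sel}\mathcal M(0,\hat y)$ is the infimum of the Lipschitz constants of the functions $s$, defined on some neighborhood of $0$, such that $s(0)=\hat y$ and $s(z)\in\mathcal M(z)$. We put $\inf\emptyset=\infty$.

The following is a standard convexity argument.

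**Lemma 1.** *If $\mathcal M$ has convex graph, then $\operatorname{lip}\mathcal M(0,\hat y)\le\operatorname{sel}\mathcal M(0,\hat y)$.*

**Proof.** Let $s$ be an $L$-Lipschitz selection on $\rho\mathbb B_Z$ with $s(0)=\hat y$, and let $0<\delta<\rho/3$. Take distinct $z,u\in\delta\mathbb B_Z$ and $y\in\mathcal M(z)$ with $\|y-\hat y\|\le\delta$. Put $\tau:=\|u-z\|/(\rho-\delta)\le1$ and $z':=z+(u-z)/\tau\in\rho\mathbb B_Z$. Then $(1-\tau)y+\tau s(z')\in\mathcal M(u)$, and its distance to $y$ is at most $\|u-z\|(L\rho+\delta)/(\rho-\delta)$. Let $\delta\to0$. □

The cone $Q$ satisfies *condition* (A) of [1] if there are a closed set $\widetilde Q$ with $Q=\mathbb R_+\widetilde Q$, a functional $\bar x^*\in\mathbb S_{X^*}$ and numbers $r,R>0$ such that

$$r\le\langle\bar x^*,q\rangle\le\|q\|\le R\qquad(q\in\widetilde Q).$$

In this case, for $\hat\mu\in\mathcal F_D(0)$, we put as in [1]

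$$C_D(0):=\operatorname{conv}\big(\{(Aq,\langle\bar c,q\rangle):q\in\widetilde Q\}\cup\{(f,-1):f\in\ell_\infty(T)_+\}\big),$$

$$\Delta:=\sup\{\|b^{**}\|^{-1}:(b^{**},\langle\hat\mu,b^{**}\rangle)\in\operatorname{cl}^*C_D(0)\},$$

where the closure is taken in $\ell_\infty(T)^{**}\times\mathbb R$ and $\sup\emptyset=0$.

## 3. Selections of the primal feasible set mapping

The primal case is simple because the unit ball of $\ell_\infty(T)$ has a least element, $-\mathbf 1$.

**Proposition 2.** *For every $\hat x\in\mathcal F_P(0)$, $\operatorname{sel}\mathcal F_P(0,\hat x)=\operatorname{lip}\mathcal F_P(0,\hat x)$.*

**Proof.** Let $\operatorname{lip}\mathcal F_P(0,\hat x)<\ell<\infty$. For some $\rho>0$ there is $x_1\in\mathcal F_P(-\rho\mathbf 1)$ with $\|x_1-\hat x\|\le\ell\rho$. For $\|b\|\le\rho$, put

$$s(b):=\hat x+\rho^{-1}\|b\|(x_1-\hat x).$$

Then $s(b)\in Q$, $As(b)\le\bar b-\|b\|\mathbf 1\le\bar b+b$, and $s$ is $\ell$-Lipschitz. Lemma 1 gives the reverse inequality. □

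## 4. Selections of the dual feasible set mapping

### 4.1. The selection constant of a cone

One dual problem controls all the others. Take $T_0:=\mathbb B_{X^*}$, $a_t:=t$ and $\bar c:=0$. Denote the corresponding operator by $A_0$ and the dual feasible set mapping by

$$\mathcal U(c):=\{\nu\in ba(T_0):\nu\ge0,\ A_0^*\nu\succeq c\}.$$

For $v\in X^*$, put $[v]:=\|v\|\delta_{v/\|v\|}$ and $[0]:=0$, where $\delta_t$ is the Dirac measure. Then $A_0^*[v]=v$, and $\tau\mapsto[\tau v]$ is $\|v\|$-Lipschitz on $\mathbb R$.

We have $\mathcal U(c)+[d-c]\subset\mathcal U(d)$. Moreover, $\|\nu\|\ge\langle c,q\rangle$ whenever $\nu\in\mathcal U(c)$ and $q\in Q\cap\mathbb S_X$. Hence

$$\operatorname{lip}\mathcal U(0,0)=1.\tag{1}$$

**Definition 2.** The *selection constant* of $Q$ in $X$ is $\lambda(Q):=\operatorname{sel}\mathcal U(0,0)$.

**Theorem 3.** *Suppose that $\lambda(Q)<\infty$. Then, for all data and all $\hat\mu\in\mathcal F_D(0)$,*

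$$\operatorname{lip}\mathcal F_D(0,\hat\mu)\le\operatorname{sel}\mathcal F_D(0,\hat\mu)\le\lambda(Q)\operatorname{lip}\mathcal F_D(0,\hat\mu).$$

*No smaller constant is valid for all data. If $\lambda(Q)=\infty$, no finite constant is valid.*

**Proof.** By Lemma 1 and (1), only the second inequality needs proof. Let $\operatorname{lip}\mathcal F_D(0,\hat\mu)<\ell<\infty$. There is $\rho>0$ such that, for each $e\in T_0$, some $\mu_e\in\mathcal F_D(\rho e)$ satisfies $\|\mu_e-\hat\mu\|\le\ell\rho$. Define $V:ba(T_0)\to ba(T)$ by

$$\langle V\nu,f\rangle:=\rho^{-1}\int_{T_0}\langle\mu_e-\hat\mu,f\rangle\,\nu(de).$$

Every bounded function on $T_0$ is $\nu$-integrable, so $V$ is well defined, and $\|V\|\le\ell$.

Let $\nu\in\mathcal U(c)$ with $\|\nu\|\le\rho$. Then

$$\langle\hat\mu+V\nu,f\rangle=\Big(1-\frac{\|\nu\|}{\rho}\Big)\langle\hat\mu,f\rangle+\frac1\rho\int\langle\mu_e,f\rangle\,\nu(de).$$

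This is nonnegative if $f\ge0$. If $f=Aq$ with $q\in Q$, it is at least

$$\langle\bar c,q\rangle+\int\langle e,q\rangle\,\nu(de)\ge\langle\bar c+c,q\rangle.$$

Thus $\hat\mu+V\nu\in\mathcal F_D(c)$. If $s$ is an $L$-Lipschitz local selection of $\mathcal U$ with $s(0)=0$, it follows that $\hat\mu+Vs$ is an $\ell L$-Lipschitz selection of $\mathcal F_D$ near $0$. □

The upper estimate $R\Delta$ in [1, Theorem 18] holds even for the selection bound.

**Proposition 4.** *Under* (A), *$\lambda(Q)\le R/r$, and $\operatorname{sel}\mathcal F_D(0,\hat\mu)\le R\Delta$ for every $\hat\mu\in\mathcal F_D(0)$.*

**Proof.** The function $c\mapsto(R/r)\|c\|\delta_{\bar x^*}$ is a selection of $\mathcal U$. This proves the first assertion.

Let $\Delta<\ell<\infty$. The function $\sigma(b,\alpha):=\langle\hat\mu,b\rangle-\alpha$ is nonnegative on $C_D(0)$. It is bounded below by some $\tau>0$ on the part of $C_D(0)$ where $\|b\|\le1/\ell$. Otherwise weak\* compactness would give $\Delta\ge\ell$. Hence $\sigma(b,\alpha)/\tau+\ell\|b\|\ge1$ on $C_D(0)$.

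The minimax theorem, applied on the weak\* compact ball $\ell\mathbb B_{ba(T)}$, gives $\eta$ with $\|\eta\|\le\ell$ and

$$\langle\hat\mu+\tau\eta,b\rangle\ge\alpha+\tau\qquad((b,\alpha)\in C_D(0)).$$

Testing on the generators shows that $\hat\mu+\tau\eta\ge0$ and that $\langle\hat\mu+\tau\eta,Aq\rangle\ge\langle\bar c,q\rangle+\tau$ on $\widetilde Q$. By convexity, $\hat\mu+R\|c\|\eta\in\mathcal F_D(c)$ for $\|c\|\le\tau/R$. □

### 4.2. Characterization of the cones admitting Lipschitz selections

We shall use the following observation twice. If $q_n\to0$ weakly in $X$, then

$$|Aq_n|\to0\quad\text{weakly in }\ell_\infty(T).\tag{2}$$

Indeed, a bounded sequence in $\ell_\infty(T)=C(\beta T)$ is weakly null exactly when it tends to zero pointwise on $\beta T$.

**Lemma 5.** *Suppose that $Q\cap\mathbb S_X$ contains a weakly null sequence. If $\mathcal F_D$ has a Lipschitz selection on an open ball, then $X^*$ is not Asplund.*

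**Proof.** Let $s$ be such a selection on the ball $U$, and put

$$N(v):=\sup\{\|s(c+\tau v)-s(c)\|/\tau:\ \tau>0,\ c\in U,\ c+\tau v\in U\}.$$

If a segment is divided into equal pieces, the quotient on some piece is at least the original one. We may therefore restrict the supremum to segments that are arbitrarily short compared with their distance to $X^*\setminus U$. The triangle inequality then shows that $N$ is subadditive. Thus $N$ is a continuous seminorm. We prove that it is nowhere Fréchet differentiable.

Let $(q_n)$ be the given sequence, and choose $c_n\in\mathbb S_{X^*}$ with $\langle c_n,q_n\rangle=1$. Fix $M>\|A\|$ and put $u_n:=Aq_n/M$.

Let $v\in X^*$ and $h,\varepsilon>0$. There are $c$ and $\tau>0$ such that $c\pm\tau v\in U$, $c+\tau h\mathbb B_{X^*}\subset U$, and the measures $\mu_\pm:=s(c\pm\tau v)$ satisfy

$$\langle\mu_+-\mu_-,f\rangle>2\tau(N(v)-\varepsilon)$$

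for some $f\in\mathbb B_{\ell_\infty(T)}$. Put $\mu_n:=s(c+\tau hc_n)$. Feasibility gives

$$\langle\mu_n,u_n\rangle\ge\frac{\langle\bar c+c,q_n\rangle+\tau h}{M}\longrightarrow\frac{\tau h}{M}.$$

The functions $u_n\pm(1-|u_n|)f$ have norm at most one. Apply the first to $\mu_n-\mu_-$ and the second to $\mu_n-\mu_+$. We obtain

$$\begin{aligned}\tau N(v+hc_n)+\tau N(v-hc_n)&\ge\|\mu_n-\mu_-\|+\|\mu_n-\mu_+\|\\&\ge2\langle\mu_n,u_n\rangle-\langle\mu_++\mu_-,u_n\rangle+\langle\mu_+-\mu_-,(1-|u_n|)f\rangle.\end{aligned}$$

Let $n\to\infty$, using (2), divide by $\tau$, and let $\varepsilon\to0$. Then

$$\sup_{\|d\|=1}\{N(v+hd)+N(v-hd)-2N(v)\}\ge2h/M$$

for every $h>0$. This excludes Fréchet differentiability at $v$. □

The next lemma uses two facts about superreflexive spaces. They have equivalent uniformly smooth norms [16]. Also, each normalized basic sequence $(q_n)$ in them satisfies

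$$\Big\|\sum_{n\in S}q_n\Big\|\ge\gamma|S|^\beta\qquad(S\subset\mathbb N\text{ finite})\tag{3}$$

for some $\gamma,\beta>0$ [17].

**Lemma 6.** *Suppose that $X$ is superreflexive and $Q\cap\mathbb S_X$ contains a weakly null sequence. Then $\mathcal F_D$ has no uniformly continuous selection on a ball.*

**Proof.** We may assume that $X$ is uniformly smooth, so that the duality mapping $J:\mathbb S_X\to\mathbb S_{X^*}$ is uniformly continuous. Suppose, after a change of $\bar c$, that $s$ is a uniformly continuous selection on $\rho\mathbb B_{X^*}$. Its norm is bounded by some $K$. Fix $M>\|A\|$.

Let $(q_n)\subset Q\cap\mathbb S_X$ be weakly null, and write $q_S:=\sum_{n\in S}q_n$ and $f_n:=Aq_n$. Pass to a basic subsequence. By Ramsey's theorem and diagonalization, we may assume for each $k$ that $\|q_S\|$ has a limit $\varphi(k)$ as $\min S\to\infty$ with $|S|=k$. For finite $S\ne\emptyset$, put

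$$\mu_S:=s\big(\rho J(q_S/\|q_S\|)\big).$$

*Choice of the size of $S$.* Put $\omega:=\rho/(4M)$. Uniform continuity gives $\delta\in(0,1)$ such that

$$\|\mu_S-\mu_{S\setminus B}\|\le\omega\quad\text{if }B\subset S\text{ and }\|q_B\|<\delta\|q_S\|.\tag{4}$$

Take an integer $m\ge2$ with $m^\beta>1/\delta$. Then $\varphi(k/m)<\delta\varphi(k)$ for infinitely many powers $k$ of $m$. Otherwise $\varphi(m^j)=O(\delta^{-j})$, contrary to (3). Fix such a $k$ with

$$\rho\varphi(k)>2KmM.\tag{5}$$

*Choice of $S$.* Let $\varepsilon>0$. By (2) and Mazur's theorem, there are successive finite sets $I_1<\dots<I_k$, as far out as we wish, and probabilities $\pi_i$ on them such that

$$\Big\|\sum_{n\in I_i}\pi_i(n)|f_n|\Big\|\le\varepsilon.$$

Choose $n_i$ independently with laws $\pi_i$, and let $S=\{n_1,\dots,n_k\}$. For $\emptyset\ne I\subset\{1,\dots,k\}$ and $i\notin I$, independence gives

$$\mathbb E\langle\mu_{\{n_j:j\in I\}},|f_{n_i}|\rangle\le K\varepsilon.$$

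There are at most $k2^k$ such terms, all nonnegative. Consequently there is a sequence of $k$-element sets $S$ along which $\min S\to\infty$ and

$$\max\{\langle\mu_{S'},|f_n|\rangle:\emptyset\ne S'\subset S,\ n\in S\setminus S'\}\to0.\tag{6}$$

The terms $o(1)$ below refer to this sequence.

*The contradiction.* Fix $\sigma>0$. Put $E_n:=\{t:|f_n(t)|>\sigma\}$ and $E_B:=\bigcup_{n\in B}E_n$. By (4) and (6), uniformly over $B\subset S$ with $|B|=k/m$,

$$\mu_S(E_B)\le\omega+\mu_{S\setminus B}(E_B)=\omega+o(1).$$

Let $E$ consist of the points that lie in at least $m$ of the sets $E_n$, $n\in S$. A uniformly chosen $B$ misses a given $m$-element subset of $S$ with probability at most $(1-1/m)^m\le1/2$. Averaging over $B$ therefore gives $\mu_S(E)\le2\omega+o(1)$.

We have $|Aq_S|\le M\|q_S\|$ everywhere, and $|Aq_S|\le mM+k\sigma$ outside $E$. Hence feasibility implies

$$\langle\bar c,q_S\rangle+\rho\|q_S\|\le\langle\mu_S,Aq_S\rangle\le(2\omega+o(1))M\|q_S\|+K(mM+k\sigma).$$

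Pass to the limit along the sets $S$, and then let $\sigma\to0$. We get $\rho\varphi(k)/2\le KmM$, contradicting (5). □

**Theorem 7.** *Let $X^*$ be Asplund; in particular, $X$ may be reflexive. The following statements are equivalent:*

(i) *For some data, $\mathcal F_D$ has a Lipschitz selection on some nonempty open set.*

(ii) *For all data, $\operatorname{sel}\mathcal F_D(0,\hat\mu)<\infty$ whenever $\mathcal F_D$ is Lipschitz-like around $(0,\hat\mu)$.*

(iii) *$\lambda(Q)<\infty$.*

(iv) *$0\notin\operatorname{cl}^w(Q\cap\mathbb S_X)$.*

*If $Q$ is pointed, they are equivalent to* (A). *If $X$ is superreflexive, "Lipschitz" may be replaced by "uniformly continuous" in* (i).

**Proof.** Theorem 3 gives (iii) ⇒ (ii), and (1) gives (ii) ⇒ (i).

(i) ⇒ (iv). The space $X$ contains no copy of $\ell_1$, since otherwise $\ell_\infty$ would be a quotient of an Asplund space. In a space without $\ell_1$, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. The separable case is in [18, Theorem 3], and Kaplansky's countable tightness theorem reduces the general case to it. Thus, if (iv) fails, Lemma 5 contradicts (i). For superreflexive $X$, Lemma 6 gives the assertion about uniform continuity.

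(iv) ⇒ (iii). The subspace $Z:=Q\cap(-Q)$ is finite dimensional, because $0$ is not in the weak closure of its unit sphere. Let $Px=\sum_i\langle z_i^*,x\rangle z_i$ be a bounded projection onto $Z$. The cone $Q_0:=Q\cap\ker P$ is closed and pointed, and $q-Pq\in Q_0$ for $q\in Q$.

The origin is an extreme point of $Q_0\cap\mathbb B_X$. By (iv), it is also a point of weak-to-norm continuity of this set. An extreme point of continuity of a closed bounded convex set in a Banach space is a denting point [19]. Hence $0\notin\operatorname{cl}\operatorname{conv}(Q_0\cap\mathbb S_X)$. Separation gives $e\in X^*$ with

$$\langle e,q\rangle\ge\|q\|\qquad(q\in Q_0).\tag{7}$$

Put $w:=(I-P)^*e$. For $q\in Q$,

$$\langle c,q\rangle\le\langle c,Pq\rangle+\|c\|\,\|q-Pq\|\le\sum_i\langle c,z_i\rangle\langle z_i^*,q\rangle+\|c\|\langle w,q\rangle.$$

Therefore $c\mapsto\sum_i[\langle c,z_i\rangle z_i^*]+\|c\|[w]$ is a Lipschitz selection of $\mathcal U$ that vanishes at $0$.

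If $Q$ is pointed, then $Q_0=Q$, and (7) gives (A) with $\widetilde Q=Q\cap\mathbb S_X$. Conversely, (A) implies (iii) by Proposition 4. □

**Example 1.** Let $Q$ be the positive cone of $\ell_p$ or $L_p[0,1]$, $1<p<\infty$. Disjoint positive unit vectors are weakly null. Hence no dual feasible set mapping has a uniformly continuous selection on a ball. This includes $\mathcal U$, which is globally 1-Lipschitz for the Hausdorff distance.

**Remark 1.** The hypothesis on $X^*$ cannot be omitted. For the positive cone of $c_0$, considered in [1, Remark 5], statement (iv) fails. Nevertheless $c\mapsto\sum_n(c_n)_+\delta_{e_n}$ is a 1-Lipschitz selection of $\mathcal U$ on $\ell_1$, so $\lambda(Q)=1$.

## 5. Estimates of the selection constant

### 5.1. Two auxiliary results

Upper estimates will come from dominating $c$ by an average of vectors whose distribution varies slowly with $c$.

**Lemma 8.** *Let $\dim X<\infty$ and $w\in X^*$. Suppose that finite nonnegative Borel measures $P_c$ on $X^*$, $c\in\mathbb S_{X^*}$, satisfy*

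$$\int\|v\|\,dP_c\le m,\qquad\int\|v\|\,d|P_c-P_d|\le\ell\|c-d\|,\qquad w+\int v\,dP_c\succeq c.$$

*Then $\lambda(Q)\le\|w\|+m+2\ell$.*

**Proof.** Given $\varepsilon>0$, choose a polytope with vertices $t_j\in\mathbb B_{X^*}$ that contains $(1+\varepsilon)^{-1}\mathbb B_{X^*}$. Triangulating its boundary gives continuous functions $\alpha_j\ge0$ with

$$v=\sum_j\alpha_j(v)t_j,\qquad\sum_j\alpha_j(v)\le(1+\varepsilon)\|v\|.$$

Put $\Psi(c):=[w]+\sum_j(\int\alpha_j\,dP_c)\delta_{t_j}\in\mathcal U(c)$. This function is bounded by $\|w\|+(1+\varepsilon)m$ and is $(1+\varepsilon)\ell$-Lipschitz on the sphere. Its positively homogeneous extension is a selection of $\mathcal U$. Since

$$\|d\|\,\Big\|\frac c{\|c\|}-\frac d{\|d\|}\Big\|\le2\|c-d\|,$$

the extension has Lipschitz constant at most $\|w\|+(1+\varepsilon)(m+2\ell)$. □

Lower estimates will come from a bound on the divergence.

**Lemma 9.** *Let $f_1,\dots,f_k\in\ell_\infty(T)$ satisfy $\sum_if_i(t)^2\le\gamma^2$ for all $t$. Let $s$ be an $L$-Lipschitz function from an open subset of $\ell_{p'}^k$, $1<p'<\infty$, to $ba(T)$. Then the vector field $G:=(\langle s(\cdot),f_i\rangle)_{i\le k}$ satisfies*

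$$\operatorname{div}G\le\sqrt2\,\gamma Lk^{1/p'}\quad\text{almost everywhere.}$$

**Proof.** Suppose first that $f_i$ takes a constant value $f_{ij}$ on each member $T_j$ of a finite partition of $T$. The function $u:=(s(\cdot)(T_j))_j$ is $L$-Lipschitz into a finite-dimensional $\ell_1$ space. Let $\xi$ be uniform on $\{-1,1\}^k$. At each point of differentiability of $u$, Khintchine's inequality with constant $\sqrt2$ [20] gives

$$\operatorname{div}G=\sum_{j,i}f_{ij}\partial_iu_j\le\gamma\sum_j\|\nabla u_j\|_2\le\sqrt2\,\gamma\,\mathbb E\sum_j|\langle\nabla u_j,\xi\rangle|\le\sqrt2\,\gamma Lk^{1/p'}.$$

In general, approximate $(f_1,\dots,f_k)$ uniformly by simple functions obeying the same bound. This changes $G$ by a field with arbitrarily small Lipschitz constant. □

**Example 2** (*Circular cones*). Let $H$ be a Hilbert space, $X=\mathbb R\oplus_2H$, and

$$Q=\{(x_0,x):\|x\|\le x_0\tan\vartheta\},\qquad0<\vartheta<\pi/2.$$

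The base $x_0=1$ satisfies (A) with $r=1$ and $R=1/\cos\vartheta$.

Let $s$ be an $L$-Lipschitz local selection of $\mathcal U$ with $s(0)=0$. Replacing it by $s(\tau\,\cdot)/\tau$, we may assume that it is defined on $2\mathbb B_{X^*}$. Write $A_0^*s=(G_0,G)$. Take a $k$-dimensional subspace of $H$ and a unit vector $u$ in it. The vector $c=(\cos\vartheta,u\sin\vartheta)$ belongs to $Q$, so

$$1\le\langle A_0^*s(c),c\rangle\le L\cos\vartheta+\sin\vartheta\,\langle G(c),u\rangle.$$

By the divergence theorem and Lemma 9, with $\gamma=1$ and $p'=2$, the mean of $\langle G(c),u\rangle$ over $u$ is at most $L\sqrt{2/k}$. Thus

$$\frac1{\cos\vartheta+\sqrt{2/k}}\le\lambda(Q)\le\frac1{\cos\vartheta}.$$

If $\dim H=\infty$, then $\lambda(Q)=R/r$. For the data of $\mathcal U$ and $\hat\mu=0$, we also have $\Delta=1$. Indeed, with $e=(1,0)$, the pair $(A_0e,0)$ belongs to $C_D(0)$, and $\langle\delta_e,b\rangle-\alpha\ge1$ on $C_D(0)$. Hence

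$$\operatorname{lip}\mathcal U(0,0)=r\Delta<R\Delta=\operatorname{sel}\mathcal U(0,0).$$

The two ends of the estimate in [1] are therefore attained in the same problem by two different moduli.

If $X=\mathbb R^n$, the lower bound approaches $\sqrt{(n-1)/2}$ as $\vartheta\to\pi/2$. On the other hand, every cone in a Euclidean space satisfies

$$\lambda(Q)\le\sqrt{\dim\operatorname{span}Q}.\tag{8}$$

To see this, use the selection $c\mapsto\sum_i[\langle c,e_i\rangle e_i]$, where $(e_i)$ is an orthonormal basis of $\operatorname{span}Q$. So the worst order among pointed cones is $n^{1/2}$.

### 5.2. The nonnegative orthant

For the Euclidean orthant, every choice in (A) has $R/r\ge\sqrt n$, since $\langle\bar x^*,e_i\rangle\ge r/R$ for all $i$. Thus Proposition 4 and (8) give at best $\sqrt n$. The true order is much smaller.

**Theorem 10.** *Let $X=\ell_p^n$, $1<p<\infty$, and $Q=\mathbb R^n_+$. Put*

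$$\theta:=\begin{cases}(p-1)/(3p-2),&p\le2,\\ (p-1)/p^2,&p\ge2.\end{cases}$$

*Then*

$$\tfrac13n^\theta\le\lambda(Q)\le12\,n^\theta.$$

*Moreover, $\operatorname{sel}\mathcal F_D(0,\hat\mu)\ge n^\theta/(3\|A\|)$ for all data with $A\ne0$ and all $\hat\mu\ge0$ such that $A^*\hat\mu=\bar c$.*

**Proof.** Let $p'$ be the conjugate exponent, $\alpha:=\min\{1/p,1/2\}$, and $\kappa:=n^{1/(1+\alpha p')}\in[1,n]$. Then

$$\kappa^\alpha=(n/\kappa)^{1/p'}=n^\theta.$$

*Upper estimate.* Put $\tau:=\kappa^{-1/p'}$, so that $\|\tau\mathbf 1\|_{p'}=n^\theta$. A unit vector of $\ell_{p'}^n$ has at most $\kappa$ coordinates greater than $\tau$. For unit vectors $c,d$, the set $S:=\{i:\max(c_i,d_i)>\tau\}$ therefore has at most $2\kappa$ elements.

If $p\ge2$, take $P_c:=\sum_i(c_i-\tau)_+\delta_{e_i}$ and $w:=\tau\mathbf 1$. By Hölder's inequality, Lemma 8 applies with $m=\kappa^{1/p}$ and $\ell=(2\kappa)^{1/p}$. It gives $\lambda(Q)\le5n^\theta$.

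If $p<2$, let $Z_1,\dots,Z_n$ be independent with density $\psi(z)=\cos^2(\pi(z-2)/2)$ on $[1,3]$. Let $P_c$ be the law of $(c-\tau Z)_+$. It is supported in $\mathbb B_{X^*}$, and its mean is at least $c-2\tau\mathbf 1$.

We have $\int\psi'=0$ and $\int(\psi')^2/\psi=\pi^2$. Hence the product density $\Psi$ on $\mathbb R^S$ satisfies

$$\int|\Psi(\cdot-h)-\Psi|\le\int|\langle\nabla\Psi,h\rangle|\le\Big(\int\frac{\langle\nabla\Psi,h\rangle^2}{\Psi}\Big)^{1/2}=\pi\|h\|_2.$$

Both $(c-\tau Z)_+$ and $(d-\tau Z)_+$ vanish outside $S$, and taking images of measures does not increase total variation. Consequently

$$\|P_c-P_d\|\le\frac\pi\tau(2\kappa)^{1/2-1/p'}\|c-d\|_{p'}\le\pi\sqrt{2\kappa}\,\|c-d\|_{p'}.$$

Lemma 8 gives $\lambda(Q)\le2n^\theta+1+2\pi\sqrt2\,n^\theta\le12n^\theta$.

*Lower estimate.* It suffices to prove the last assertion of the theorem. Let $s$ be an $L$-Lipschitz local selection with $s(0)=\hat\mu$, and put $\Lambda:=\|A\|L$. For small $\rho>0$, the field

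$$G(c):=\rho^{-1}A^*(s(\rho c)-\hat\mu)$$

is defined near $[0,1]^n$. It satisfies $G(c)\ge c$ and $\|G(c)\|_{p'}\le\Lambda\|c\|_{p'}$.

Let $S\subset\{1,\dots,n\}$ have $k$ elements. Apply Lemma 9 on $\mathbb R^S$, with $f_i=Ae_i$ and $\gamma=\|A\|k^{(1/2-1/p')_+}$. It gives

$$\sum_{i\in S}\partial_iG_i\le\sqrt2\,\Lambda k^{1-\alpha}\quad\text{a.e. on }[0,1]^S.$$

Let $U$ be uniform on $[0,1]^n$, and let $U_S$ be obtained by setting the coordinates outside $S$ to zero. Integrate the last inequality over $[0,1]^S$. Since $G_i(U_{S\setminus\{i\}}+e_i)\ge1$, we get

$$1\le\sqrt2\,\Lambda k^{-\alpha}+\frac1k\sum_{i\in S}\mathbb E\,G_i(U_{S\setminus\{i\}}).$$

Now average over $S$. The last term becomes an average over all pairs $(S',i)$ with $|S'|=k-1$ and $i\notin S'$. For fixed $S'$, Hölder's inequality gives

$$\frac1{n-k+1}\sum_{i\notin S'}G_i(U_{S'})\le\Lambda\Big(\frac{k-1}{n-k+1}\Big)^{1/p'}.$$

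Choose $k=\lceil\kappa/2\rceil$. Then $(k-1)/(n-k+1)\le\kappa/n$ and $k^{-\alpha}\le\sqrt2\,n^{-\theta}$. Therefore $1\le3\Lambda n^{-\theta}$. □

**Remark 2.** The loss already occurs in ordinary linear programming. Take finitely many $a_t\in\mathbb B_{X^*}$ whose convex hull contains $\frac12\mathbb B_{X^*}$, and let $\bar c=0$. Then $\operatorname{lip}\mathcal F_D(0,0)\le2$, whereas $\operatorname{sel}\mathcal F_D(0,0)\ge n^\theta/3$.

### 5.3. Self-dual cones

From now on $X=X^*=\mathbb R^n$ is Euclidean. The letter $g$ denotes a standard Gaussian vector in the space under consideration. We first show that the selection constant is controlled by the *square root* of the length of a vector that dominates $g$ with probability at least $1/2$.

**Lemma 11.** *If $\|w\|\ge1$ and $\mathbb P(g\preceq w)\ge1/2$, then $\lambda(Q)\le9\|w\|^{1/2}$.*

**Proof.** Let $\Pi$ be the metric projection onto $Q$. It is nonexpansive and positively homogeneous, and $\Pi(y)\succeq y$.

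The function $F(g):=\|\Pi(g-w)\|$ is 1-Lipschitz, so $\operatorname{Var}F\le1$ by the Gaussian Poincaré inequality. It vanishes with probability at least $1/2$, so $(\mathbb EF)^2\le\frac12\mathbb EF^2$. Hence $\mathbb EF^2\le2$.

Put $\sigma:=\|w\|^{-1/2}\le1$ and $v(y):=\Pi(y-\sigma w)$. For $\|c\|\le1$, let $P_c$ be the law of $v(c+\sigma g)$. Then $\sigma w+\int v\,dP_c\succeq c$. Moreover $\|v(c+\sigma g)\|\le1+\sigma F(g)$, and so

$$\big(\mathbb E\|v(c+\sigma g)\|^2\big)^{1/2}\le m:=1+\sqrt2.$$

Let $\gamma_c$ be the density of $c+\sigma g$. Differentiate it along the segment $c_\tau=c+\tau(d-c)$ in the unit ball. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\int\|v\|\,d|P_c-P_d|&\le\int\|v(y)\|\,|\gamma_c(y)-\gamma_d(y)|\,dy\\&\le\frac1\sigma\int_0^1\mathbb E\big[\|v(c_\tau+\sigma g)\|\,|\langle g,d-c\rangle|\big]\,d\tau\le\frac m\sigma\|c-d\|.\end{aligned}$$

By Lemma 8, $\lambda(Q)\le\sigma\|w\|+m+2m/\sigma\le9\|w\|^{1/2}$. □

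For a convex body $K\subset\mathbb R^d$, $d\ge2$, let $h_K$ be its support function, $K^\circ$ its polar, and $W(K):=\mathbb Eh_K(g)$. We use the following result of Bizeul and Klartag [14, Corollary 1.7 and (15)], which incorporates E. Milman's estimate [15]. *If the uniform probability on $K$ has mean zero and covariance a multiple of the identity, then*

$$W(K)\,W(K^\circ)\le C_0\,d\log^3d,\tag{9}$$

*where $C_0$ is absolute.* No symmetry of $K$ is required. In [14] the averages are spherical; passing to Gaussian averages multiplies each factor by $\mathbb E\|g\|\le\sqrt d$.

**Theorem 12.** *There is an absolute constant $C$ with the following property. If $Q$ is a closed convex cone in the Euclidean space $\mathbb R^n$ and $\langle q,q'\rangle\ge0$ for all $q,q'\in Q$, in particular if $Q$ is self-dual, then*

$$\lambda(Q)\le Cn^{1/4}\log^{3/4}(n+1).$$

*The exponent $1/4$ cannot be lowered, even for self-dual cones.*

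**Proof.** The last assertion follows from Theorem 10 with $p=2$. Put $Y:=\operatorname{span}Q$ and $d:=\dim Y-1$. By (8), we may assume that $d\ge2$. The cone $Q$ is pointed and has nonempty interior in $Y$.

*A centered base.* Consider on $Y$ the Koszul–Vinberg function

$$\chi(y):=\int_Q\exp(-\langle y,x\rangle)\,dx.$$

It is lower semicontinuous by Fatou's lemma. It is finite exactly on the nonempty open set of vectors that are strictly positive on $Q\setminus\{0\}$, and it is smooth there. Let $e$ minimize $\chi$ on $\mathbb S_Y$. Then $\int_Qx\exp(-\langle e,x\rangle)\,dx$ is parallel to $e$. Integration over the slices $\langle e,x\rangle=\text{const}$ shows that

$$\{q\in Q:\langle e,q\rangle=1\}=e+K,$$

where $K$ is a convex body in $Y\cap e^\perp$ with barycenter $0$. The hypothesis gives $1+\langle u,u'\rangle\ge0$ for $u,u'\in K$, that is,

$$-K\subset K^\circ.\tag{10}$$

*Its Gaussian width.* Put $\Gamma:=(C_0d\log^3d)^{1/2}$. Let $S$ be a positive multiple of $\operatorname{Cov}(K)^{-1/2}$, scaled so that $W(SK)=W((SK)^\circ)$. By (9), both numbers are at most $\Gamma$. By (10), $(SK)^\circ=S^{-1}K^\circ\supset-S^{-1}K$. Thus

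$$\mathbb Eh_K(Sg)\le\Gamma,\qquad\mathbb Eh_K(S^{-1}g)\le\Gamma.$$

The vector $(S+S^{-1})g$ has covariance at least $4I$. It therefore has the law of $2g$ plus an independent centered Gaussian vector. Jensen's inequality and the subadditivity of $h_K$ give

$$2W(K)\le\mathbb Eh_K\big((S+S^{-1})g\big)\le2\Gamma.$$

*Conclusion.* Now take $g$ in $\mathbb R^n$ and put $\zeta:=\max_{q\in e+K}\langle g,q\rangle$. Then $\mathbb E\zeta_+\le1+\Gamma$. By Markov's inequality, $\zeta\le2(1+\Gamma)$ with probability at least $1/2$. On this event $g\preceq2(1+\Gamma)e$. Lemma 11 yields $\lambda(Q)\le9\sqrt{2(1+\Gamma)}$, which proves the theorem. □

**Remark 3.** The logarithm enters only through (9), so sharper isotropic estimates, such as those of Bizeul [21], lower its power. For the orthant it is absent, by Theorem 10. We do not know whether it can be removed for all self-dual cones.
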